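# Nearly Maximal Electromagnetic Chirality of Perfectly Conducting Tubes with a Prescribed Spine Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how electromagnetically chiral (em-chiral) a perfectly conducting tube can be made when its spine curve is prescribed and only its thickness may vary. For piecewise analytic $C^2$ spines and any fixed frequency, the answer is a dichotomy. If the spine is planar, the normalized em-chirality measure vanishes for every radius function. Otherwise its supremum is one, and arbitrarily thin tubes approach this value with either handedness. If the spine has an analytic piece lying neither in a plane nor on a sphere, as a helix does, then the radius function alone approximates every lossless reciprocal far field operator in the Hilbert–Schmidt norm. The proof combines resonances of thin necks with repeated reflections in the flat faces of vanishingly small beads.

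**MSC2020:** 78A45, 49Q10, 78M50

**Keywords:** Maxwell's equations, electromagnetic chirality, tubular objects, perfect conductor, far field operator, reflection principle

## 1 Introduction

A scatterer is em-chiral if its response to fields of one helicity cannot be reproduced with fields of the other. This property is quantified in terms of the far field operator [3, 9]. The normalized measure takes values in $[0,1]$, and the value one means that the scatterer is invisible to one helicity. Arens, Griesmaier, Knöller and Schurr [2] show that no perfect conductor attains this value. They also search numerically for highly em-chiral tubes, each described by a spine curve and a radius function [4].

The two design variables behave very differently in their experiments. Optimizing the spine gives values up to $94.11\%$. Optimizing the radius along a fixed helix ends at $73.59\%$, and the iteration either produces very thin sections or stagnates [2, Example 4]. Does the spine impose a ceiling that no radius function can pass, and does it decide which helicity is scattered?

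We show that, for piecewise analytic spines, planarity is the only obstruction. Every nonplanar spine, however short or close to a plane, carries tubes whose measure is arbitrarily close to one. Both handednesses occur on the same spine. On a helix, or on a spline with a nonplanar polynomial piece, we determine the closure of the whole set of far field operators. It is restricted only by energy conservation and reciprocity.

Earlier designs of highly em-chiral wires are numerical and vary the spine, the twist of a noncircular cross section, or the parameters of a helix [1, 2, 9, 10, 11]. Computational bounds on the dipolar magnetoelectric response of a given design region appear in [13]. Ramm [16] approximates a scalar far field for one incident direction, using a potential that is free throughout a volume. Here the entire far field operator is controlled by one function of one variable. To our knowledge, the supremum of the measure over radius functions has not been determined before for any nonplanar spine.

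Several ingredients have a history. Schelkunoff [17] treated thin antennas as nonuniform transmission lines, and Harrington and Mautz [12] made prescribed real currents resonant by reactive loading. Pattern synthesis by oscillating line currents goes back to Bouwkamp and de Bruijn [6]. One-dimensional limit equations for arrays of straight, exponentially thin wires are derived in [5, 18]. Chesnel, Heleine and Nazarov [7] tune thin resonators to control scattering coefficients in acoustic waveguides. The difficulty specific to our question is that the resonant current is confined to a given curve. We overcome it by placing small beads on the spine. By the reflection principle, familiar from polyhedral inverse scattering [14], their faces allow currents on the spine to imitate currents on its iterated mirror images.

Section 2 introduces the setting and states the two main theorems. Section 3 contains a stability lemma. Necks are analyzed in Section 4 and beads in Section 5. The theorems are proved in Section 6.

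## 2 The Scattering Problem for a Tube with a Prescribed Spine

Fix a wave number $k>0$. An *obstacle* is a bounded open Lipschitz set $D$ with connected exterior. It may be empty or disconnected. All obstacles below lie in a fixed compact subset of a ball $B'$, and $B$ is a larger concentric ball. We write $\|U\|$ for the norm in $H(\operatorname{curl},B)$ and set

$$X(D)=\{U\in H(\operatorname{curl},B):U=0\text{ in }D\},\qquad \langle U,V\rangle=\int_BU\cdot V\,dx,$$

$$\mathcal A(U,V)=\langle\operatorname{curl}U,\operatorname{curl}V\rangle-k^2\langle U,V\rangle .$$

Both forms are bilinear. The scalar product $(\cdot,\cdot)$ of $L^2_t=L^2_t(\mathbb S^2)$ is linear in its first argument, and its norm is denoted by $|\cdot|$.

For $\varphi\in L^2_t$ let $E^i[\varphi](x)=\int_{\mathbb S^2}\varphi(d)e^{ikd\cdot x}ds(d)$. Given also $f\in L^2(B')^3$, there is a unique $E=E_D[\varphi,f]\in H_{\rm loc}(\operatorname{curl},\mathbb R^3)$ that vanishes in $D$, solves $\operatorname{curl}\operatorname{curl}E-k^2E=f$ outside $\overline D$, and differs from $E^i[\varphi]$ by a radiating field [15, Ch. 10]. It satisfies

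$$\mathcal A(E,V)+\int_{\partial B}(\nu\times\operatorname{curl}E)\cdot V\,ds=\langle f,V\rangle,\qquad V\in X(D).\tag{1}$$

We abbreviate $E_D[\varphi]=E_D[\varphi,0]$. Far fields are normalized by $\psi\sim e^{ik|x|}\psi^\infty/(4\pi|x|)$. The far field operator and the scattering operator are

$$\mathcal F_D\varphi=(E_D[\varphi]-E^i[\varphi])^\infty,\qquad \mathcal S_D=\mathrm{Id}+2i\gamma\mathcal F_D,\qquad\gamma=\frac{k}{16\pi^2}.$$

Convergence of such operators always means that the differences tend to zero in the Hilbert–Schmidt norm.

Let $(\mathcal R\varphi)(d)=\overline{\varphi(-d)}$, so that $E^i[\mathcal R\varphi]=\overline{E^i[\varphi]}$. Energy conservation and reciprocity [8, Ch. 6] say that $\mathcal S=\mathcal S_D$ satisfies

$$\mathcal S\text{ is unitary},\qquad\mathcal R\mathcal S\mathcal R=\mathcal S^*.\tag{2}$$

A Hilbert–Schmidt operator $\mathcal F$ is called *lossless and reciprocal* if $\mathrm{Id}+2i\gamma\mathcal F$ satisfies (2).

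By (2), $\mathcal T_D=\mathcal R\mathcal S_D$ is an antiunitary involution. Expanding in vector wave functions and using $h_n^{(1)}-2j_n=-h_n^{(2)}$, one sees that the complex conjugate of $E_D[\varphi]-E^i[\mathcal S_D\varphi]$ is radiating. Hence

$$\overline{E_D[\varphi]}=E_D[\mathcal T_D\varphi].\tag{3}$$

Put $[U,V]=\int_{\partial B}\big((\nu\times\operatorname{curl}U)\cdot V-(\nu\times\operatorname{curl}V)\cdot U\big)ds$. If $\psi$ and $U-E^i[\varphi]$ are radiating solutions outside $\overline{B'}$, the far field representation formula and the radiation condition give

$$[\psi,U]=(\varphi,\mathcal R\psi^\infty),\qquad[\psi,\overline\psi]=-2i\gamma|\psi^\infty|^2.\tag{4}$$

For an isometry $M$ of $\mathbb R^3$ write $(M^*E)(x)=DM^\top E(Mx)$. We use the following *reflection principle* [14]. Suppose that a solution of the homogeneous Maxwell system on one side of a plane has zero tangential trace on an open disc in that plane. If $M$ is the reflection in the plane, then $-M^*E$ continues $E$ analytically through the disc.

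The helicity spaces $V^\pm$ are the eigenspaces of $(\mathcal C\varphi)(d)=i\,d\times\varphi(d)$ for the eigenvalues $\pm1$. They split $\mathcal F$ into four blocks $\mathcal F^{pq}$. Since $\mathcal R$ commutes with $\mathcal C$, reciprocity gives $\|\mathcal F^{+-}\|_{\rm HS}=\|\mathcal F^{-+}\|_{\rm HS}$. The normalized measure $\mathcal J_{\rm HS}$ of [2] is therefore the modulus of

$$\mathcal J(\mathcal F)=\frac{\|\mathcal F^{++}\|_{\rm HS}-\|\mathcal F^{--}\|_{\rm HS}}{\|\mathcal F\|_{\rm HS}}\in[-1,1].$$

The sign records the handedness.

A *spine* is an injective $C^2$ curve $z:[0,\ell]\to\mathbb R^3$, parametrized by arc length, with tangent $t=z'$. It is *piecewise analytic* if it is real analytic off a finite set. We prolong $z$ by tangent segments, choose a rotation minimizing frame $(t,n_1,n_2)$, and set

$$\Theta(s,y)=z(s)+y_1n_1(s)+y_2n_2(s).$$

Fix any $r_0>0$ so small that $\Theta$ is bi-Lipschitz on $[-2r_0,\ell+2r_0]\times\{|y|\le2r_0\}$. For $0<s<\ell$ it is a $C^1$ diffeomorphism. With polar coordinates $(\rho,\theta)$ for $y$, the Euclidean metric becomes

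$$(1+O(\rho))\,ds^2+d\rho^2+\rho^2d\theta^2.\tag{5}$$

Let $\mathcal M$ be the set of smooth functions $r:[0,\ell]\to(0,r_0)$ that are constant near both endpoints. The tube $D[r]$ consists of $\Theta(\{0\le s\le\ell,\ |y|<r(s)\})$ and a half ball at each end. It is a connected $C^1$ domain.

**Theorem 1.** *Let $z$ be a piecewise analytic spine.*

*(i) If $z$ is planar, then $\mathcal J(\mathcal F_{D[r]})=0$ for all $r\in\mathcal M$.*

*(ii) If $z$ is not planar, then for each sign there are $r_n\in\mathcal M$ such that*

$$\mathcal J(\mathcal F_{D[r_n]})\to\pm1,\qquad\|\mathcal F_{D[r_n]}\|_{\rm HS}\to\frac{16\pi^2}{k}.$$

**Theorem 2.** *Suppose that the spine $z$ has an analytic subarc that lies neither in a plane nor on a sphere. Then the closure of $\{\mathcal F_{D[r]}:r\in\mathcal M\}$ is the set of all lossless and reciprocal Hilbert–Schmidt operators.*

**Remark 3.** (i) Theorem 2 applies to every helix and every spline with a nonplanar polynomial piece, since the analytic continuations of these curves are unbounded. Taking targets that commute with $\mathcal C$ shows that the pairs $(\|\mathcal F_{D[r]}\|_{\rm HS},\mathcal J(\mathcal F_{D[r]}))$ are then dense in $(0,\infty)\times[-1,1]$.

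(ii) No nonempty obstacle has $|\mathcal J|=1$ [2]. Otherwise a circularly polarized plane wave would not be scattered, and its polarization would be parallel to a real normal vector. By the Arzelà–Ascoli theorem and Lemma 4 below, $|\mathcal J|$ therefore stays away from one on each class $\{r\ge r_{\min}>0,\ |r'|\le C\}$. Thus the sequences in Theorem 1 must degenerate.

## 3 Stability of the Far Field Operator

Our construction passes through disconnected tubes. A *profile* is a function $r$ on $[0,\ell]$ that is positive and constant near both endpoints and has the following form. On each interval of a finite partition, it either vanishes or extends smoothly to the closed interval with values in $(0,r_0)$. We call the corresponding obstacle a *chain*, with adjacent pieces joined across their common face. A *gap* is a maximal interval $[\alpha,\beta]$ in whose interior the profile vanishes. It is bounded by two flat faces in the normal planes at $z(\alpha)$ and $z(\beta)$.

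A *bead* is one of the sets

$$Y^+_{\sigma,a}=\Theta((\sigma,\sigma+a)\times\{|y|<a\}),\qquad Y^-_{\sigma,a}=\Theta((\sigma-a,\sigma)\times\{|y|<a\}).$$

The *end pieces* of size $a$ are $Y^+_{0,a}$ and $Y^-_{\ell,a}$ with their half balls attached.

We first record two consequences of interior regularity and the Stratton–Chu formula. Let $E_n[\varphi]$ depend linearly on $\varphi$ and differ from $E^i[\varphi]$ by a radiating solution outside $\overline{B'}$. Suppose that

$$E_n[\varphi_n]\rightharpoonup E_D[\varphi]\text{ in }H(\operatorname{curl},B)\quad\text{whenever }\varphi_n\rightharpoonup\varphi.\tag{6}$$

Then the Cauchy data of $E_n[\varphi]-E_D[\varphi]$ on a sphere between $\partial B'$ and $\partial B$ tend to zero uniformly for $|\varphi|\le1$. The map from these data to the far field has a smooth kernel. So (6) implies Hilbert–Schmidt convergence of the associated far field operators to $\mathcal F_D$.

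Secondly, if $E_n=E_{D_n}[\varphi_n,f_n]\rightharpoonup0$ and $\varphi_n\to0$, then $E_n\to0$ with all derivatives near $\partial B$. Hence (1) gives

$$\mathcal A(E_n,V_n)-\langle f_n,V_n\rangle\to0\quad\text{for all bounded sequences }V_n\in X(D_n).\tag{7}$$

**Lemma 4.** *Let $D_n$ and $D$ be obstacles with the following properties.*

*(a) $1_{D_n}\to1_D$ almost everywhere.*

*(b) For some finite set $P_0$, each compact set disjoint from $\overline D\cup P_0$ is disjoint from $D_n$ for large $n$.*

*(c) For each $p\in H^1(D_n)$ there is $\tilde p\in H^1(B)$ with $\nabla\tilde p=\nabla p$ in $D_n$ and $\|\nabla\tilde p\|_{L^2(B)}\le C\|\nabla p\|_{L^2(D_n)}$, where $C$ does not depend on $n$.*

*If $\varphi_n\rightharpoonup\varphi$ and $f_n\to f$ in $L^2$, then $E_{D_n}[\varphi_n,f_n]\rightharpoonup E_D[\varphi,f]$. In particular, $\mathcal S_{D_n}\to\mathcal S_D$.*

*Proof.* Write $E_n$ for these solutions. Points have zero capacity, so smooth fields compactly supported in $B\setminus(\overline D\cup P_0)$ are dense in $H_0(\operatorname{curl},B\setminus\overline D)$. By (a) and (b), every weak limit point of $E_n$ solves the limit problem. It remains to prove boundedness.

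If it fails, normalization gives a subsequence with $\|E_n\|=1$ and data tending to zero. Then $E_n\rightharpoonup0$. The Helmholtz decomposition in $B$ gives $E_n=U_n+\nabla p_n$ with $U_n\rightharpoonup0$ in $H^1$, so $U_n\to0$ in $L^2$. In $D_n$ we have $\nabla p_n=-U_n$. By (c), the field $V_n=\nabla(p_n-\tilde p_n)$ lies in $X(D_n)$, and $E_n-V_n\to0$ in $L^2$. Testing (7) with $\overline{V_n}$ gives $E_n\to0$ in $L^2$. Testing with $\overline{E_n}$ then gives $\|E_n\|\to0$, a contradiction. ∎

Property (c) holds for uniformly Lipschitz families, by Poincaré's inequality and Sobolev extension on each component. The estimate is scale invariant. Lemma 4 therefore covers three operations:

1. adding finitely many beads or end pieces that shrink to distinct points outside $\overline D$;
2. varying a positive smooth piece of a profile smoothly in a parameter;
3. mollifying a profile without gaps.

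In the third case the slopes near each jump are bounded on one side, so the profile curves are uniformly Lipschitz graphs over a tilted axis.

## 4 A Thin Neck as a Rank-One Scatterer

Let $K$ be a chain with a gap $[\alpha,\beta]$, and define

$$N(K)=\{\varphi\in L^2_t:E_K[\varphi](z(s))\cdot t(s)=0\text{ for }\alpha<s<\beta\}.$$

By (3), this closed subspace is invariant under $\mathcal T_K$. We write $\Pi_N$ and $\Pi_g$ for the orthogonal projections onto a subspace $N$ and onto $\mathbb Cg$. The aim of this section is the following result.

**Theorem 5.** *Let $g\perp N(K)$ be a unit vector with $\mathcal T_Kg=g$, and let $|\zeta|=1$. Then*

$$\mathcal S_K\big(\mathrm{Id}+(\zeta-1)\Pi_g\big)\tag{8}$$

*is a limit of scattering operators of chains obtained from $K$ by filling the gap.*

Given a smooth weight $w>0$ on $[\alpha,\beta]$, we fill the gap with a *neck* of radius

$$r_n(s)=\tfrac1n\,e^{-nw(s)}$$

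and call the resulting chain $D_n$. The limit problem will involve

$$L_wv=-w\,(v'/w)',\qquad m_w(u,v)=\int_\alpha^\beta\frac{uv}{w}\,ds.$$

With Dirichlet conditions, $L_w$ is self-adjoint in $L^2(ds/w)$ and has simple eigenvalues.

Choose $\delta,\rho_1>0$ such that the parts $s<\alpha$ and $s>\beta$ of

$$Q=\Theta((\alpha-\delta,\beta+\delta)\times\{\rho<2\rho_1\})$$

lie in $K$, and let $n>1/\rho_1$. For $\alpha\le s\le\beta$ and $v\in H^1_0(\alpha,\beta)$ put

$$\eta_n=\min\Big\{1,\max\Big\{0,\frac{-\log(n\rho)}{nw(s)}\Big\}\Big\},\qquad W_n[v]=\sqrt{\frac n{2\pi}}\;v(s)\nabla\eta_n.$$

We extend $\eta_n$ as a Lipschitz function supported in $Q$, and $W_n[v]$ by zero. Then $W_n[v]\in X(D_n)$, and its curl is $\sqrt{n/2\pi}\,v'\,\nabla s\times\nabla\eta_n$. In the shell $r_n<\rho<1/n$ we have $\partial_\rho\eta_n=-1/(nw\rho)$ and $\partial_s\eta_n=O(1)$. By (5), uniformly for $u,v$ bounded in $H^1_0$,

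$$\begin{aligned}\langle W_n[u],W_n[v]\rangle&=m_w(u,v)+o(1),\\ \langle\operatorname{curl}W_n[u],\operatorname{curl}W_n[v]\rangle&=m_w(u',v')+o(1).\end{aligned}\tag{9}$$

The next lemma shows that only these fields can concentrate on the neck. It holds along any subsequence of indices.

**Lemma 6.** *Let $D_n$ and $W_n$ be formed with weights $w_n\to w>0$ in $C^1$. Let $q_n\to q$ in $H^1_0(\alpha,\beta)$ and $\varphi_n\rightharpoonup\varphi$, and suppose that $E_n=E_{D_n}[\varphi_n,W_n[q_n]]$ is bounded. Then $E_n\rightharpoonup E_K[\varphi]$. If $\varphi_n\to0$, then along a subsequence*

$$\|E_n-W_n[u]\|\to0,\qquad\text{where }u\in H^1_0(\alpha,\beta)\text{ and }(L_w-k^2)u=q.$$

*Proof. Step 1: away from the neck.* If $V\in C_c^\infty(B\setminus\overline K)^3$, then $(1-\eta_n)V\in X(D_n)$ and $\|\eta_nV\|=O(n^{-1/2})$. Since $W_n[q_n]\rightharpoonup0$, the first claim follows from (1).

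Now let $\varphi_n\to0$. Let $\chi$ be a smooth cutoff that vanishes near $z([\alpha,\beta])$ and near $\partial B$. For large $n$, the fields $\chi E_n$ are bounded in $H_0(\operatorname{curl})\cap H(\operatorname{div})$ on $B\setminus\overline K$. This space embeds compactly into $L^2$ [19], so $\chi E_n\to0$ in $L^2$. Testing with $\chi^2\overline{E_n}$ treats the curl. Thus $E_n\to0$ in $H(\operatorname{curl})$ outside every neighborhood of $z([\alpha,\beta])$.

*Step 2: the voltage.* On $Q$ we identify $G\in X(D_n)$ with the form $G_sds+G_\rho d\rho+G_\theta d\theta$ and set $H_{ab}=\partial_aG_b-\partial_bG_a$. By (5), the volume element is comparable to $\rho\,ds\,d\rho\,d\theta$, and

$$|G|^2\asymp|G_s|^2+|G_\rho|^2+\frac{|G_\theta|^2}{\rho^2},\qquad|\operatorname{curl}G|^2\asymp|H_{s\rho}|^2+\frac{|H_{\rho\theta}|^2+|H_{\theta s}|^2}{\rho^2}.$$

Note that $G$ vanishes near the axis. A superscript $\circ$ will denote the mean over $\theta$.

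Let $\xi(\rho)$ be smooth and nonincreasing, equal to one for $\rho\le\rho_1$ and to zero near $2\rho_1$. Define $\mathcal VG(s)=\int_0^{2\rho_1}\xi G_\rho^\circ\,d\rho$. Then

$$(\mathcal VG)'=\int_0^{2\rho_1}(\xi H_{s\rho}^\circ-\xi'G_s^\circ)\,d\rho.$$

The function $\mathcal VG$ vanishes outside the gap, and $\int_{r_n}^{2\rho_1}d\rho/\rho\le Cn$. Hence $\mathcal VG\in H^1_0(\alpha,\beta)$, with norm at most $C\sqrt n\|G\|$. Also, $\mathcal VW_n[v]=-\sqrt{n/2\pi}\,v$.

Set $u_n=-\sqrt{2\pi/n}\,\mathcal VE_n$, which is bounded in $H^1_0$. From now on let

$$G=E_n-W_n[u_n].$$

Then $G$ is bounded, tends to zero away from the neck, and satisfies $\mathcal VG=0$.

*Step 3: the remainder is almost a gradient.* Put

$$P=\int_0^\rho G_\rho^\circ\,d\rho',\qquad\Phi=\int_0^\rho H_{s\rho}^\circ\,d\rho'=\partial_sP-G_s^\circ.$$

With respect to the probability measure $-\xi'd\rho$ on $(\rho_1,2\rho_1)$, the mean of $P$ is $\mathcal VG=0$. Hence the mean of $\Phi$ is that of $-G_s^\circ$. Integrating radially from this interval and using the Cauchy–Schwarz inequality, we obtain for $0<\rho<2\rho_1$

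$$\|P(\cdot,\rho)\|_{L^2(ds)}+\|\Phi(\cdot,\rho)\|_{L^2(ds)}\le C\sqrt{1+|\log\rho|}\;\|G\|_{H(\operatorname{curl},\,Q\cap\{|y|>\rho/2\})}.\tag{10}$$

By dominated convergence, $P$ and $\Phi$ tend to zero in $L^2(Q)$.

Let $\partial_\theta^{-1}$ take the mean-free primitive of the mean-free part of a function, and set $p=\partial_\theta^{-1}G_\theta+P$. The cross sections of $D_n$ are discs centered on the axis, so $p=0$ in $D_n\cap Q$. Direct differentiation gives

$$G-dp=(\partial_\theta^{-1}H_{\theta s}-\Phi)\,ds-(\partial_\theta^{-1}H_{\rho\theta})\,d\rho+G_\theta^\circ\,d\theta.$$

The terms containing $\partial_\theta^{-1}$ are bounded in $L^2(Q)$ by $C\|\rho\operatorname{curl}G\|_{L^2(Q)}$, which tends to zero. From $G_\theta^\circ=\int_0^\rho H_{\rho\theta}^\circ\,d\rho'$ we get $\int\rho^{-2}|G_\theta^\circ|^2ds\le C\|G\|^2$ for every $\rho$. So the last term has norm $O(\varepsilon)$ on $\{\rho<\varepsilon\}$, and it tends to zero on $\{\rho>\varepsilon\}$. Finally, $p\to0$ in $L^2$ on the support of $\xi'$. Extending $\xi p$ by zero, we conclude that

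$$\nabla(\xi p)\in X(D_n),\qquad G-\nabla(\xi p)\to0\text{ in }L^2(B).\tag{11}$$

*Step 4: testing.* Uniformly for $v$ bounded in $H^1_0$, the formulas for $W_n[v]$ and its curl give

$$\langle W_n[v],G\rangle=-\sqrt{\frac{2\pi}n}\int_\alpha^\beta\frac v{w_n}P(s,\tfrac1n)\,ds+o(1),$$

$$\langle\operatorname{curl}W_n[v],\operatorname{curl}G\rangle=-\sqrt{\frac{2\pi}n}\int_\alpha^\beta\frac{v'}{w_n}\Phi(s,\tfrac1n)\,ds+o(1).$$

By (10), both expressions are $O(\sqrt{\log n/n})+o(1)$. The same holds with $\overline G$ in place of $G$.

Test (7) with $\nabla(\xi\overline p)$. By (11) and these estimates, $G\to0$ in $L^2$. Testing with $\overline G$ then gives $\|G\|\to0$. Testing with $W_n[v]$ and using (9) gives

$$m_w(u_n',v')-k^2m_w(u_n,v)=m_w(q,v)+o(1)$$

uniformly for bounded $v$. A subsequence of $u_n$ converges weakly to a solution $u$ of the stated equation. The choice $v=\overline{u_n-u}$ shows that it converges strongly in $H^1_0$. ∎

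We tune the neck as follows. Suppose that $L_wv=k^2v$, with $v$ real and $m_w(v,v)=1$, and put

$$w_\tau=w\exp\big(-\tau(v'^2-k^2v^2)\big).$$

Let $\lambda(\tau)$ and $v_\tau$ be the continued eigenvalue and real normalized eigenfunction. Since $v(\alpha)=0\ne v'(\alpha)$,

$$\lambda'(0)=\int_\alpha^\beta\frac{(v'^2-k^2v^2)^2}{w}\,ds>0.$$

Fix $\tau_0>0$ such that on $[-\tau_0,\tau_0]$ the function $\lambda$ is strictly increasing, $|\lambda-k^2|<1/2$, and no other eigenvalue of $L_{w_\tau}$ equals $k^2$.

**Lemma 7.** *For every chain $K$, the operator $\mathcal S_K$ is a limit of operators $\mathcal S_{D[r]}$ with $r\in\mathcal M$.*

*Proof.* Consider a gap. By the perturbation just described, there is a weight $w$ for which $k^2$ is not an eigenvalue. Let $\varphi_n\rightharpoonup\varphi$. If $E_{D_n}[\varphi_n]$ were unbounded, Lemma 6 would apply to a normalized subsequence with $q=0$. Then $u=0$, which contradicts the normalization. So (6) holds and $\mathcal S_{D_n}\to\mathcal S_K$. We close the gaps one after another in this way and then mollify the profile, using Lemma 4. ∎

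By the reflection principle, $E_K[\varphi]$ is bounded in $C^1$ by $C|\varphi|$ near the arc $z([\alpha,\beta])$, up to the two faces. Thus

$$(\varphi,g_s)=E_K[\varphi](z(s))\cdot t(s)$$

defines a continuous curve $s\mapsto g_s$ in $L^2_t$. By (3), $\mathcal T_Kg_s=g_s$. For a real function $I$ we put $g_I=\int_\alpha^\beta I(s)g_s\,ds$.

**Lemma 8.** *Let $v$ be a real Dirichlet eigenfunction of $L_w$ for the eigenvalue $k^2$, and let $I=v'/w$. If $g_I\neq0$, the conclusion of Theorem 5 holds for $g=g_I/|g_I|$.*

*Proof.* Normalize $v$ as above. By density, we may assume that $\zeta=(\mu+i)/(\mu-i)$ with $\mu\in\mathbb R$. For $|\tau|\le\tau_0$, form $D=D_n$ and the real field $e=W_n[v_\tau]$ with the weight $w_\tau$.

*Step 1: a detuned problem.* For $\varphi\in L^2_t$ and $c\in\mathbb C$ consider

$$E=E_D\big[\varphi,(c-\langle E,e\rangle)e\big].\tag{12}$$

Take a bounded sequence of solutions with $\varphi_n\to0$, $c_n\to c$ and $\tau_n\to\tau$. By Lemma 6 and (9), a subsequence satisfies $\|E_n-W_n[u]\|\to0$, where

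$$(L_{w_\tau}-k^2)u=(c-m_{w_\tau}(u,v_\tau))v_\tau,\qquad\text{so that}\qquad u=\frac{c\,v_\tau}{1+\lambda(\tau)-k^2}.\tag{13}$$

The case $c=0$ and normalization show that $\|E\|\le C(|\varphi|+|c|)$, uniformly for large $n$ and $|\tau|\le\tau_0$. Since (12) amounts to one linear equation for the number $\langle E,e\rangle$, it is uniquely solvable.

Let $E'[\varphi]$ be the solution for $c=0$, with far field operator $\mathcal F'$. Let $\psi$ be the solution for $\varphi=0$ and $c=1$, and set

$$Z=1-\langle\psi,e\rangle,\qquad h=\mathcal R\psi^\infty.$$

Then $\psi=Z\,E_D[0,e]$ and $Z(1+\langle E_D[0,e],e\rangle)=1$. Hence $Z\ne0$. By Lemma 4, $Z$ and $h$ are continuous in $\tau$ for fixed $n$. If $n\to\infty$ and $\tau_n\to\tau$, then Lemma 6, (6) and (13) give

$$\mathcal F'\to\mathcal F_K,\qquad h\to0,\qquad Z\to\frac{\lambda(\tau)-k^2}{1+\lambda(\tau)-k^2}.\tag{14}$$

*Step 2: an exact formula.* From (1) and (4) we obtain

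$$(\varphi,h)=[\psi,E'[\varphi]]=(Z+\langle\psi,e\rangle)\langle E'[\varphi],e\rangle=\langle E'[\varphi],e\rangle,$$

$$-2i\gamma|h|^2=[\psi,\overline\psi]=Z(1-\overline Z)-\overline Z(1-Z)=2i\operatorname{Im}Z.$$

By the first identity, the sources cancel in $E'[\varphi]+Z^{-1}(\varphi,h)\psi$. Therefore

$$\mathcal F_D\varphi=\mathcal F'\varphi+Z^{-1}(\varphi,h)\,\mathcal Rh.\tag{15}$$

By (14), for large $n$ the function $\operatorname{Re}Z-\mu\gamma|h|^2$ has opposite signs at $\pm\tau_0$. Choose a zero $\tau_n$. At this parameter,

$$Z=\gamma|h|^2(\mu-i).\tag{16}$$

Now (14) forces $\tau_n\to0$, and (13) gives $\|\psi-e\|\to0$.

*Step 3: the direction of $h$.* Let $U=E_K[\varphi]$ with $|\varphi|\le1$. Test the equation for $\psi$ with $(1-\eta_n)U\in X(D)$, and the equation for $U$ with $\psi\in X(K)$. Subtracting and using (4) yields

$$(\varphi,h)=\mathcal A(\psi,\eta_nU)+Z\langle e,(1-\eta_n)U\rangle.$$

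On the part $\rho<1/n$ of $Q$, the $L^2$ norms of $U$ and $\operatorname{curl}U$ are $O(1/n)$. Moreover, $\|\eta_nU\|=O(n^{-1/2})$. Thus, uniformly in $\varphi$,

$$\begin{aligned}(\varphi,h)&=\langle\operatorname{curl}e,\nabla\eta_n\times U\rangle+o(n^{-1/2})\\&=-\sqrt{\frac{2\pi}n}\int_\alpha^\beta\frac{v'}w\,U(z(s))\cdot t(s)\,ds+o(n^{-1/2}).\end{aligned}$$

The second line uses the identity

$$(\nabla s\times\nabla\eta_n)\cdot(\nabla\eta_n\times U)=-(\nabla s\cdot U)|\nabla\eta_n|^2+O(|\nabla\eta_n|).$$

Hence $h/|h|\to-g$. Since $\mathcal T_Kg=g$, we have $\mathcal Rg=\mathcal S_Kg$. Now (15) and (16) give

$$\mathcal S_D\to\mathcal S_K+\frac{2i}{\mu-i}\,\mathcal S_K\Pi_g,$$

which is (8). ∎

*Proof of Theorem 5.* The complex span of the $g_s$ is dense in $N(K)^\perp$. Applying $(\mathrm{Id}+\mathcal T_K)/2$ shows that $g$ is a limit of real combinations $\sum_jc_jg_{s_j}$. By inserting terms with tiny coefficients, we may assume that $\alpha=s_0<\dots<s_m=\beta$ and that the $c_j$ are nonzero with alternating signs.

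Place at each $s_j$ a narrow tent function with integral $c_j$ over $[\alpha,\beta]$. Add a small positive multiple of the piecewise linear interpolant of the signs of the $c_j$. The sum is strictly monotone between the nodes, and it has positive maxima and negative minima at the nodes. It can therefore be approximated uniformly by a smooth function $I$ with $I'\ne0$ between the nodes and

$$I(s)=I(s_j)\cos k(s-s_j)\quad\text{near each }s_j.$$

In this way $g_I$ comes arbitrarily close to $g$.

The quotient $(I''+k^2I)/I'$ extends smoothly by zero across the nodes. Define

$$w(s)=\exp\Big(-\int_\alpha^s\frac{I''+k^2I}{I'}\Big),\qquad v=-\frac{wI'}{k^2}.$$

Then $v'=wI$, $L_wv=k^2v$ and $v(\alpha)=v(\beta)=0$. Lemma 8 applies, and (8) depends continuously on $g$. ∎

## 5 Beads as Mirrors

We now weaken the condition $g\perp N(K)$. Assume that $z$ is analytic on an open interval $A\supset[\sigma_*,\beta]$, where $\alpha<\sigma_*<\beta$. For $\sigma\in A$, the reflection in the normal plane at $z(\sigma)$ is

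$$M_\sigma x=x-2\big((x-z(\sigma))\cdot t(\sigma)\big)t(\sigma).$$

For a field $E$ and $m\ge0$ define

$$f_m[E](s,\sigma_1,\dots,\sigma_m)=\big((M_{\sigma_m}\cdots M_{\sigma_1})^*E\big)(z(s))\cdot t(s).$$

If $E$ is analytic near $z(\sigma)$, then $f_m[E]$ is analytic near $(\sigma,\dots,\sigma)$. We say that $E$ has *property $(P_m)$ at $\sigma$* if $f_m[E]$ vanishes near that point. The identity theorem gives two rules.

- *Propagation.* If $E$ is analytic near a subarc of $z(A)$ and has $(P_m)$ at one of its points, then it has $(P_m)$ at all of them.
- *Stability.* Property $(P_m)$ at $\sigma$ is preserved when analytic fields converge uniformly to an analytic field on a fixed neighborhood of $z(\sigma)$.

Let $N_m(K)$ consist of those $\varphi\in N(K)$ for which $E_K[\varphi]$ has $(P_0),\dots,(P_m)$ at $\sigma_*$. Set $N_\infty(K)=\bigcap_mN_m(K)$. These spaces are closed and $\mathcal T_K$-invariant, and $N_0(K)=N(K)$.

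**Theorem 9.** *Let $g\perp N_\infty(K)$ be a unit vector with $\mathcal T_Kg=g$, and let $|\zeta|=1$. Then (8) is a limit of scattering operators of chains whose profiles differ from that of $K$ only in $[\alpha,\beta]$.*

For the proof, we keep $\alpha$ and $\sigma_*$ fixed and consider all chains with a gap $[\alpha,\beta]$ such that $\sigma_*<\beta\in A$. The notation $N(K)$ always refers to the gap starting at $\alpha$. A *refinement* of $K$ is obtained by adding finitely many beads inside $(\sigma_*,\beta)$. A closed subspace $N$ is *attainable for $K$* if there are refinements $K_n$ with

$$\mathcal S_{K_n}\to\mathcal S_K,\qquad\Pi_{N(K_n)}g\to0\quad\text{for all }g\perp N.$$

**Lemma 10.** *Let $K_j$ be refinements of $K$ with $\mathcal S_{K_j}\to\mathcal S_K$, and let $N^j$ be attainable for $K_j$. If all weak limit points of bounded sequences $\varphi_j\in N^j$ lie in a closed subspace $N$, then $N$ is attainable for $K$.*

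*Proof.* For $g\perp N$, the assumption on weak limit points gives

$$|\Pi_{N^j}g|^2=(\Pi_{N^j}g,g)\to0.\tag{17}$$

The refinements $K_{j,n}$ that belong to $N^j$ satisfy $\limsup_n|\Pi_{N(K_{j,n})}g|\le|\Pi_{N^j}g|$. Choose a diagonal sequence for a countable dense set of $g\in N^\perp$. ∎

**Lemma 11.** *The space $N_\infty(K)$ is attainable for $K$.*

*Proof.* By Lemma 10 with $K_j=K$, it suffices to treat each $N_m(K)$. The case $m=0$ is trivial. Assume that $N_m(K)$ is attainable for every $K$. For a finite set $\Lambda\subset(\sigma_*,\beta)$ put

$$N_m(K,\Lambda)=\{\varphi\in N_m(K):M_\sigma^*E_K[\varphi]\text{ has }(P_m)\text{ at }\sigma\text{ for all }\sigma\in\Lambda\}.$$

We show by induction on the size of $\Lambda$ that this space is attainable for every $K$. For $\Lambda=\emptyset$ this is our assumption.

Let $\sigma=\max\Lambda$, $\Lambda'=\Lambda\setminus\{\sigma\}$ and $K_a=K\cup Y^+_{\sigma,a}$. By the inner induction hypothesis, $N_m(K_a,\Lambda')$ is attainable for $K_a$. Let $\varphi_a$ lie in this space and converge weakly to $\varphi$ along a sequence $a\to0$. By Lemma 4 and interior regularity,

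$$E_a=E_{K_a}[\varphi_a]\to E=E_K[\varphi]$$

locally uniformly outside $\overline K\cup\{z(\sigma)\}$. Stability and propagation give $\varphi\in N_m(K,\Lambda')$. In view of Lemma 10, it remains to show that $M_\sigma^*E$ has $(P_m)$ at $\sigma$.

Take a ball $O$ centered at $z(\sigma)$ and disjoint from $\overline K$. Let $O^\pm$ be its halves $\pm(x-z(\sigma))\cdot t(\sigma)>0$. Fix $\varepsilon>0$ such that

$$[\sigma-\varepsilon,\sigma+\varepsilon]\subset(\sigma_*,\beta),\qquad z([\sigma-\varepsilon,\sigma))\subset O^-,\qquad z((\sigma,\sigma+\varepsilon])\subset O^+.$$

For small $a$, the bead lies in $O^+$ and has a face in the dividing plane. By the reflection principle, the field equal to $E_a$ in $O^-$ and to $-M_\sigma^*E_a$ in $O^+$ is analytic across this face. It is thus analytic near $z([\sigma-\varepsilon,\sigma+\varepsilon])$.

Property $(P_m)$ propagates from $\sigma_*$ to $\sigma-\varepsilon$, and then through the face. Hence $M_\sigma^*E_a$ has $(P_m)$ at $\sigma+\varepsilon$. This point does not depend on $a$, and $M_\sigma^*E_a\to M_\sigma^*E$ locally uniformly in $O^+$. So $M_\sigma^*E$ has $(P_m)$ at $\sigma+\varepsilon$. Since it is analytic in all of $O$, the property propagates back to $\sigma$. This completes the inner induction.

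Finally, let the finite sets $\Lambda_j$ increase to an infinite set accumulating at $\sigma_*$. By Lemma 10, $\bigcap_jN_m(K,\Lambda_j)$ is attainable. For $\varphi$ in this space, $f_{m+1}[E_K[\varphi]]$ is analytic on a cube about $(\sigma_*,\dots,\sigma_*)$. It vanishes on slices $\sigma_{m+1}=\sigma$ with $\sigma$ accumulating at $\sigma_*$, so it vanishes identically. The intersection is therefore contained in $N_{m+1}(K)$, which is consequently attainable. ∎

We will use the following observation three times. Suppose that $\mathcal S_{K_n}\to\mathcal S$ and that $g$ is a unit vector with $\mathcal R\mathcal Sg=g$. Let $N^n$ be closed $\mathcal T_{K_n}$-invariant subspaces with $\Pi_{N^n}g\to0$. Normalizing $(\mathrm{Id}+\mathcal T_{K_n})(g-\Pi_{N^n}g)$ gives unit vectors with

$$g_n\perp N^n,\qquad\mathcal T_{K_n}g_n=g_n,\qquad g_n\to g.\tag{18}$$

*Proof of Theorem 9.* Take the refinements $K_n$ from Lemma 11 and the vectors (18) for $N^n=N(K_n)$. Apply Theorem 5 to $K_n$ and $g_n$, and let $n\to\infty$. ∎

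The size of $N_\infty(K)$ is governed by the group that the reflections generate.

**Lemma 12.** *Suppose that $z(A)$ is neither straight nor circular, and that $E$ has $(P_m)$ at $\sigma_*$ for all $m$. Then $E=0$ near $x_*=z(\sigma_*)$, or $z(A)$ lies in a plane or sphere $\Sigma$ and $\nu\times E=0$ on $\Sigma$ near $x_*$.*

*Proof.* Let $\mathcal G$ be the space of analytic germs at $x_*$ that have all the properties $(P_m)$. Differentiation gives $\partial_{\sigma'}(M_{\sigma'}M_\sigma x)|_{\sigma'=\sigma}=2X_\sigma(x)$ with the Killing field

$$X_\sigma(x)=t(\sigma)+\big(t(\sigma)\times t'(\sigma)\big)\times(x-z(\sigma)).$$

We regard fields as 1-forms and write $\mathcal L$ for the Lie derivative. For $E\in\mathcal G$, differentiate the identity $f_{m+2}[E](\cdot,\sigma,\sigma')=0$ in $\sigma'$ at $\sigma'=\sigma$. This shows that $\mathcal L_{X_\sigma}E$ has $(P_m)$ at $\sigma_*$ for all $\sigma$ near $\sigma_*$. By analyticity, the $X_\sigma$ span the same finite-dimensional space over every subinterval of $A$. Hence $\mathcal G$ is invariant under $\mathcal L_X$ for all $X$ in the Lie algebra $\mathfrak g$ that they generate.

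In particular, $(\mathcal L_X^jE)(x_*)\cdot t(\sigma_*)=0$ for all $X\in\mathfrak g$ and $j\ge0$. Let $\Gamma$ be the connected group of rigid motions with Lie algebra $\mathfrak g$. Taylor expansion along one-parameter subgroups gives

$$E(Mx_*)\cdot DM\,t(\sigma_*)=0\quad\text{for all }M\in\Gamma\text{ near the identity}.\tag{19}$$

Suppose that $z(A)$ lies in a plane $\Sigma$. Then $\mathfrak g$ consists of infinitesimal motions of $\Sigma$, and it contains a rotation because $z(A)$ is not straight. If it were one-dimensional, $t(\sigma)=X_\sigma(z(\sigma))$ would make $z(A)$ circular. So it contains a nonzero translation, and taking a bracket gives all translations of $\Sigma$. Thus $\Gamma$ acts transitively on the unit tangent vectors of $\Sigma$, and (19) gives the claim.

Suppose that $z(A)$ is not planar. Then the vectors $t\times t'$ are not all parallel, so the rotational parts of $\mathfrak g$ fill $\mathfrak{so}(3)$. The translations in $\mathfrak g$ form a rotation invariant subspace, which is $\mathbb R^3$ or $\{0\}$. In the first case $\Gamma$ contains all proper rigid motions, and (19) gives $E=0$ near $x_*$.

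In the second case $\mathfrak g\cong\mathfrak{so}(3)$. Then $\Gamma$ is compact, so it fixes a point $c$ and is the rotation group about $c$. From

$$0=X_\sigma(c)\cdot t'=|t'|^2\,(c-z)\cdot t$$

we see that $z(A)$ lies on a sphere $\Sigma$ centered at $c$. Again $\Gamma$ acts transitively on its unit tangent vectors. ∎

## 6 Construction of the Radius Functions

By Lemma 7, it suffices to approximate the desired operators by those of chains.

*Proof of Theorem 2.* The conditions (2) are closed, which gives one inclusion. Conversely, let $\mathcal S$ satisfy (2), with $\mathcal S-\mathrm{Id}$ Hilbert–Schmidt. By (2), the eigenspaces of $\mathcal S$ are invariant under $\mathcal R$. They therefore have orthonormal bases of $\mathcal R$-fixed vectors. After truncating the spectral decomposition, we need only approximate

$$\mathcal S_J=\prod_{j=1}^J\big(\mathrm{Id}+(\zeta_j-1)\Pi_{g_j}\big),$$

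where $|\zeta_j|=1$ and the $g_j=\mathcal Rg_j$ are orthonormal.

Let $A$ be an open parameter interval of the given analytic subarc, and choose disjoint intervals $[\alpha_j,\beta_j]\subset A$. We claim that each partial product $\mathcal S_j$ is a limit of operators $\mathcal S_{K_n}$, where $K_n$ has the gaps $[\alpha_i,\beta_i]$ for all $i>j$. For $j=0$, take the end pieces and the beads $Y^-_{\alpha_i,a}$ and $Y^+_{\beta_i,a}$, and let $a\to0$.

Suppose that the claim holds for $j-1$, and consider the gap $[\alpha_j,\beta_j]$ of $K_n$. If $\varphi\in N_\infty(K_n)$, then Lemma 12 and unique continuation show that $E_{K_n}[\varphi]=0$. The entire field $E^i[\varphi]$ is then radiating, so $\varphi=0$. Thus $N_\infty(K_n)=\{0\}$.

Since $\mathcal R\mathcal S_{j-1}g_j=g_j$, we can use (18) with $g=g_j$ and $N^n=\{0\}$. Apply Theorem 9 with $\zeta=\zeta_j$ and let $n\to\infty$. This gives the claim for $j$, because the later gaps are unchanged. ∎

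*Proof of Theorem 1.* The reflection $M$ in a plane induces a unitary involution $\mathcal U$ on $L^2_t$ through $E^i[\mathcal U\varphi]=M^*E^i[\varphi]$. It anticommutes with $\mathcal C$. If $z$ lies in the plane, then $D[r]$ is symmetric, so $\mathcal F_{D[r]}$ commutes with $\mathcal U$. This proves (i).

Now let $z$ be nonplanar. Straight or circular pieces that join in a $C^2$ manner lie on a single line or circle. Hence $z$ has an analytic piece $z(A)$ that is neither straight nor circular. It suffices to approximate $\mathrm{Id}-2\Pi_g$ for some unit vector $g\in V^\pm$. Indeed, the corresponding far field operator is $i\gamma^{-1}\Pi_g$, which has norm $16\pi^2/k$ and $\mathcal J=\pm1$.

If Theorem 2 applies, any unit vector $g=\mathcal Rg\in V^\pm$ will do. Otherwise $z(A)$ lies in a plane or sphere $\Sigma$, which is unique. Choose $0<\alpha<\sigma_*<\beta<\ell$ with $[\sigma_*,\beta]\subset A$. If $\Sigma$ is a plane, we also arrange that $z(s_0)\notin\Sigma$ for some $s_0\in(\alpha,\sigma_*)$, reversing the parametrization if necessary.

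Let $K_a$ consist of the end pieces and the beads $Y^-_{\alpha,a}$ and $Y^+_{\beta,a}$. Then $\mathcal S_{K_a}\to\mathrm{Id}$ as $a\to0$. By Lemma 4, stability and Lemma 12, all weak limit points of bounded sequences $\varphi_a\in N_\infty(K_a)$ lie in

$$N_*=\{\varphi:\nu\times E^i[\varphi]=0\text{ on }\Sigma,\quad E^i[\varphi]\cdot t=0\text{ on }z((\alpha,\sigma_*))\}.$$

We claim that $N_*^\perp\cap V^\pm\ne\{0\}$.

If $\Sigma$ is a sphere, each $\varphi\in N_*$ yields a field in the Maxwell eigenspace of the enclosed ball at $k^2$. Hence $N_*$ is finite-dimensional, and the claim follows.

If $\Sigma$ is a plane, let $M$ be the reflection in $\Sigma$, and let $L^\pm$ be the eigenspaces of $\mathcal U$ for $\pm1$. The reflection principle gives $N_*\subset L^-$. This inclusion is strict. Otherwise

$$(E^i[\varphi]-M^*E^i[\varphi])(z(s_0))\cdot t(s_0)=0\quad\text{for all }\varphi.$$

Two nonzero electric dipoles at the distinct points $z(s_0)$ and $Mz(s_0)$ would then have the same far field, contrary to Rellich's lemma. So there is a nonzero $f\in L^-\cap N_*^\perp$. Since $\mathcal Cf\in L^+\subset N_*^\perp$, the vector $f\pm\mathcal Cf$ is a nonzero element of $N_*^\perp\cap V^\pm$.

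In both cases $N_*^\perp\cap V^\pm$ is invariant under $\mathcal R$, so it contains a unit vector $g=\mathcal Rg$. As in (17), $\Pi_{N_\infty(K_a)}g\to0$. Apply Theorem 9 to $K_a$, the vectors (18) and $\zeta=-1$. Letting $a\to0$ gives $\mathrm{Id}-2\Pi_g$. ∎

## 7 Conclusions

A piecewise analytic spine limits the em-chirality of a perfectly conducting tube only if it is planar. In particular, the value $73.59\%$ found in [2] is not a ceiling set by the helix. On that same helix, the radius function can produce nearly maximal em-chirality of either sign, with a far field operator of any prescribed limiting norm. Lower bounds on the radius combined with bounds on its slope exclude this, which is consistent with the behavior reported there.

The construction is qualitative. It uses exponentially thin necks and sharp resonances, so it depends on the absence of losses and gives no fabrication tolerances. The proof of Theorem 1(ii) needs only one analytic subarc that is neither straight nor circular. We have not settled whether the dichotomy holds for every $C^2$ spine, or whether Theorem 2 extends to nonplanar spherical spines.

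## References

[1] T. Arens, R. Griesmaier, M. Knöller. Maximizing the electromagnetic chirality of thin dielectric tubes. *SIAM J. Appl. Math.* 81, 2021.

[2] T. Arens, R. Griesmaier, M. Knöller, R. Schurr. Optimal design of tubular perfectly conducting objects in electromagnetic chirality. arXiv:2606.30891, 2026.

[3] T. Arens, F. Hagemann, F. Hettlich, A. Kirsch. The definition and measurement of electromagnetic chirality. *Math. Methods Appl. Sci.* 41, 2018.

[4] T. Arens, M. Knöller, R. Schurr. Inverse electromagnetic scattering problems for long tubular objects. CRC 1173 Preprint 2024/17, KIT.

[5] G. Bouchitté, D. Felbacq. Homogenization of a wire photonic crystal: the case of small volume fraction. *SIAM J. Appl. Math.* 66, 2006.

[6] C. J. Bouwkamp, N. G. de Bruijn. The problem of optimum antenna current distribution. *Philips Res. Rep.* 1, 1946.

[7] L. Chesnel, J. Heleine, S. A. Nazarov. Acoustic passive cloaking using thin outer resonators. arXiv:2105.00922, 2021.

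[8] D. Colton, R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*. 4th ed., Springer, 2019.

[9] I. Fernandez-Corbaton, M. Fruhnert, C. Rockstuhl. Objects of maximum electromagnetic chirality. *Phys. Rev. X* 6, 031013, 2016.

[10] I. Fernandez-Corbaton, R. Griesmaier, M. Knöller, C. Rockstuhl. Maximizing the electromagnetic chirality of thin metallic nanowires at optical frequencies. *J. Comput. Phys.* 475, 2023.

[11] X. Garcia-Santiago et al. Toward maximally electromagnetically chiral scatterers at optical frequencies. *ACS Photonics* 9, 2022.

[12] R. F. Harrington, J. R. Mautz. Control of radar scattering by reactive loading. *IEEE Trans. Antennas Propag.* 20, 1972.

[13] L. Jelinek, M. Capek. Fundamental bounds on the polarizability of macroscopic scatterers. arXiv:2609.21248, 2026.

[14] H. Liu, M. Yamamoto, J. Zou. Reflection principle for the Maxwell equations and its application to inverse electromagnetic scattering. *Inverse Problems* 23, 2007.

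[15] P. Monk. *Finite Element Methods for Maxwell's Equations*. Oxford University Press, 2003.

[16] A. G. Ramm. Completeness of the set of scattering amplitudes. arXiv:math-ph/0604030, 2006.

[17] S. A. Schelkunoff. Theory of antennas of arbitrary size and shape. *Proc. IRE* 29, 1941.

[18] B. Schweizer, D. Wiedemann. Maxwell's equations with thin wires in critical scaling. arXiv:2611.18446, 2026.

[19] C. Weber. A local compactness theorem for Maxwell's equations. *Math. Methods Appl. Sci.* 2, 1980.
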